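# Pontryagin's principle for multidimensional control problems with nonconvex gradient restrictions: existence and integrability of multipliers

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We study first-order necessary optimality conditions for control problems of Dieudonné-Rashevsky type,

$$(\mathrm P)\qquad F(x)=\int_\Omega f(s,x(s),Jx(s))\,ds\longrightarrow\inf!\,;\qquad x\in x_0+W_0^{1,\infty}(\Omega,\mathbb R^n)\,;\tag{1.1}$$

$$u(s)=Jx(s)\in\mathrm A\subset\mathbb R^{nm}\quad\text{for almost all } s\in\Omega\subset\mathbb R^m .\tag{1.2}$$

Here $n,m\geqslant2$, and the closed set A need not be convex. A typical example is the bound $\det Jx\geqslant\varepsilon$ from elasticity and image registration.

Our starting point is [Wagner 13], Theorem 4.3.¹⁾ It concerns global minimizers for a polyconvex integrand with a smooth convex representative, where $\mathrm A=\mathrm K\cap\mathrm P$ with a convex body K and a polyconvex set P. It asserts a maximum condition and a canonical equation with multipliers $\lambda_0\geqslant0$ and $y^{(r)}\in L^{p/(p-r)}$, one for each order $r$ of minors. The printed statement admits the zero multipliers, but its proof and Proposition 4.4. of that paper claim nontrivial ones. In this intended sense the theorem fails, even for a convex polynomial integrand and box restrictions (Example 3.3.).

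We prove a corrected principle for a much larger class of data, together with criteria under which its multipliers are functions. Let $\mathrm A=\{\varphi\leqslant0\}$, where $\varphi$ and $f(s,\cdot,\cdot)$ are only locally Lipschitz, the latter with an integrable modulus. Let $x^*$ be a Lipschitz weak local minimizer. Theorems 4.2. and 4.3. give the following.

1) Nontrivial multipliers exist if the canonical equation may contain a purely finitely additive term. For polyconvex data, their integrable part satisfies Wagner's pointwise maximum condition. For rank-one convex data, in particular quasiconvex ones, it satisfies a maximum condition along rank-one directions.

2) The additional term is confined to a closed set $\Sigma$. Roughly, a point lies outside $\Sigma$ if, in some bi-Lipschitz coordinates, the nearby active normals of A belong to a convex set of matrices of rank $m$. Outside $\Sigma$, the multipliers are locally integrable to a power $q>1$ whenever the Lipschitz modulus of $f$ has higher integrability.

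3) The additional term vanishes if $\Sigma$ is removable (Definition 2.3.). For $C^1$ functions $\varphi$, $x^*$ and a noncharacteristic boundary, it suffices that, for each $k<m$, the active points with a normal of rank $k$ form an $\mathcal H^k$-null set. Finite $\mathcal H^k$-measure does not suffice for any $1\leqslant k<m$ (Example 3.4.). If $\Sigma=\emptyset$ and A has interior points, the conclusion of Wagner's theorem holds with nontrivial multipliers for all large $p$.

4) If $\Sigma$ is removable and the restriction is inactive on a set of positive measure in each component of $\Omega\setminus\Sigma$, then $\lambda_0>0$.

Finitely additive multipliers are familiar for mixed constraints in one independent variable and for convex gradient restrictions.²⁾ Our proof of 1) follows the Dubovitskii-Milyutin scheme. The rank-one form of the maximum condition appears, for $C^1$ minimizers, in [Zelikin 16]. The main contribution consists of 2) – 4) and the counterexamples. We know of no earlier results of this kind for Lipschitz minimizers under general nonconvex restrictions.

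The role of the rank comes from the theory of measures with a differential constraint.³⁾ The closest result is [Gennaioli/Rindler 26], Theorem 1.8., a rigidity theorem for concentrations in pointed convex cones that avoid the wave cone. Our Lemma 4.6. is a quantitative variant for the divergence, and the idea of using the heat flow is theirs. We include a full proof, but regard the lemma as a tool and claim no priority for it. Regularity theorems for measures alone would not give 2), because a purely finitely additive measure can act on continuous functions exactly like a smooth density.

*Section 2* introduces normals and elliptic charts. *Section 3* contains the assumptions and the counterexamples. In *Section 4*, the conditions are stated for $n=m=2$ and in general, and then proved. *Section 5* treats a registration problem with a volumetric restriction.

**Notations.**

$\Omega$ is a bounded, connected open set with Lipschitz boundary. $W_0^{1,\infty}(\Omega,\mathbb R^n)$ consists of the Lipschitz functions on $\overline\Omega$ that vanish on $\partial\Omega$, and $x_0$ is Lipschitz. A dot denotes the Euclidean inner product of vectors or matrices. We write $|E|$ for Lebesgue measure, $\mathcal H^k$ for Hausdorff measure and $B_R$ for a ball of radius $R$. The divergence of a matrix field is taken by rows. The constant $C$ may change from line to line.

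---
¹⁾ Related statements are given in [Wagner 09] and [Wagner 14]. For an $\varepsilon$-maximum principle, see [Pickenhain/Wagner 00].

²⁾ See [Dmitruk/Osmolovskii 22] and [Rodrigues/Santos 18]. Essentially smooth convex integrands with extended values are treated in [Koch/Kristensen 22], and constrained supremal problems in [Clark/Katzourakis 22].

³⁾ See [De Philippis/Rindler 16] for singular parts and [Arroyo-Rabasa et al. 19] for the relation between rank and dimension. For higher integrability in special cones, see [Serre 18], [Arroyo-Rabasa et al. 21] and [Guerra/Raiţă/Schrecker 21].

## 2. Restriction sets, normals and elliptic charts.

**a) Polyconvex data.**

Let $T(v)=(v,T_2(v),\dots,T_{n\wedge m}(v))\in\mathbb R^\tau$ be the vector of all minors of $v$. We speak of *polyconvex data* if

$$f(s,\xi,v)=g(s,\xi,T(v)),\qquad\varphi=\psi\circ T,\tag{2.1}$$

where $g(s,\xi,\cdot)$ and $\psi$ are finite convex functions and $\psi$ takes a negative value. We put $\mathrm Q=\{\psi\leqslant0\}$.

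This covers every set $\mathrm A=T^{-1}(\mathrm Q)$ with nonempty interior and closed convex Q. Indeed, no nontrivial affine function of the minors vanishes on an open set, so Q has an interior point. We may take for $\psi$ the Minkowski functional of Q about this point, minus $1$. For the sets $\mathrm K\cap\mathrm P$ of [Wagner 13], Q is the intersection of a convex representative of P with $\mathrm K\times\mathbb R^{\tau-nm}$.

**b) Normals along a control.**

For a locally Lipschitz function $\varphi$, let $\partial\varphi$ be the generalized gradient and $\varphi^\circ(v;w)=\max\{N\cdot w\mid N\in\partial\varphi(v)\}$. We use the following facts from [Clarke 90], Chapter 2.

- The map $\partial\varphi$ is upper semicontinuous, and $\partial\varphi(v)$ is the convex hull of the limits of gradients at points tending to $v$.
- We have $\varphi(v')-\varphi(v)\in\partial\varphi(\tilde v)\cdot(v'-v)$ for some $\tilde v\in[v,v']$.
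- We have $\partial(\psi\circ T)(v)\subset DT(v)^{\mathrm T}\partial\psi(T(v))$, and likewise for any $C^1$ map in place of $T$.

Fix a feasible $x^*$ and put $u^*=Jx^*$. A point $s$ is *active* if $\varphi(u^*(s))=0$. For $\delta>0$, define

$$\Omega_\delta=\{s\in\Omega\mid\varphi(u^*(s))>-\delta\},\qquad\mathcal N_\delta(s)=\bigcup_{|v-u^*(s)|\leqslant\delta}\partial\varphi(v),\qquad h_\delta(s,w)=\max_{N\in\mathcal N_\delta(s)}N\cdot w .$$

The function $h_\delta$ depends upper semicontinuously on $(u^*(s),w)$. Hence $h_\delta(\cdot,w(\cdot))\in L^\infty$ for $w\in L^\infty$.

For a nonnegative $\mu\in L^\infty(\Omega)^*$, write $\mu(E)=\langle\mu,\mathbb 1_{E\cap\Omega}\rangle$. We call $\mu$ *purely finitely additive* if there is a decreasing sequence of sets $E_j$ with $|E_j|\to0$ and $\mu(\Omega\setminus E_j)=0$. By [Yosida/Hewitt 52], every nonnegative $\mu$ is the sum of a nonnegative $L^1$ density and such a functional.

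**Definition 2.1. (Normal pair)** *A pair $(\mu,\sigma)\in L^\infty(\Omega)^*\times L^\infty(\Omega,\mathbb R^{nm})^*$ with $\mu\geqslant0$ is a normal pair if*

$$\mu(\Omega\setminus\Omega_\delta)=0\quad\text{and}\quad\langle\sigma,w\rangle\leqslant\langle\mu,h_\delta(\cdot,w(\cdot))\rangle\qquad\forall\,\delta>0\ \ \forall\,w\in L^\infty(\Omega,\mathbb R^{nm}).\tag{2.2}$$

In particular, $|\langle\sigma,w\rangle|\leqslant C\langle\mu,|w|\rangle$, so $\mu=0$ implies $\sigma=0$.

**c) Elliptic charts.**

A *chart* is a bi-Lipschitz map $\Psi\colon U\to\mathbb R^m$ on a relatively open set $U\subset\overline\Omega$. If $U$ meets $\partial\Omega$, we require $\Psi_1=0$ on $U\cap\partial\Omega$ and $\Psi_1>0$ on $U\cap\Omega$. Write $\Psi^k=(\Psi_1,\dots,\Psi_k)$.

**Definition 2.2. ($k$-elliptic chart)** *Let $1\leqslant k\leqslant m$. A chart is $k$-elliptic if there are $\delta>0$ and a compact convex set $\mathrm D$ of $(n,k)$-matrices, all of rank $k$, such that*

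$$N\,J\Psi^k(s)^{\mathrm T}\in\mathrm D\quad\text{for almost all } s\in U\cap\Omega_\delta\text{ and all }N\in\mathcal N_\delta(s).\tag{2.3}$$

*We allow $\mathrm D=\emptyset$, which means $|U\cap\Omega_\delta|=0$.*

**Definition 2.3. (Degeneracy set, removability)** *The closed set $\Sigma$ consists of the points of $\overline\Omega$ that lie in no $m$-elliptic chart. It is removable if it can be covered by countably many sets $U\cap(\Psi^k)^{-1}(E)$, where $(U,\Psi)$ is $k$-elliptic and $E\subset\mathbb R^k$ is a Lebesgue null set. The number $k$ may vary from set to set.*

These definitions require no continuity of $u^*$. In Section 5, the chart will be $x^*$ itself. For continuous $u^*$, there is a pointwise criterion.

**Lemma 2.4. (Continuous controls)** *Let $\varphi\in C^1$, $x^*\in C^1(\overline\Omega,\mathbb R^n)$ and $N(s)=\nabla\varphi(u^*(s))$. At every active point $s\in\partial\Omega$, assume that $\partial\Omega$ is locally $C^1$ and that its normal $\nu$ satisfies $N(s)\nu\neq0$. Let $Z_k$ be the set of active points $s\in\Omega$ with $\operatorname{rank}N(s)=k$.*

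*1) If $\mathcal H^k(Z_k)=0$ for $0\leqslant k<m$, then $\Sigma$ is removable.*

*2) If $\operatorname{rank}N(s)=m$ at all active points of $\overline\Omega$, then $\Sigma=\emptyset$.*

**Proof.** Inactive points lie in $m$-elliptic charts with $\mathrm D=\emptyset$. For $s\in Z_k$ with $k\geqslant1$, choose an invertible linear $\Psi$ such that $N(s)(J\Psi^k)^{\mathrm T}$ has rank $k$. By continuity, $\Psi$ is $k$-elliptic near $s$, with a small ball as D. Countably many such charts cover $Z_k$, and $\Psi^k(Z_k)$ is a null set if $\mathcal H^k(Z_k)=0$. The condition $\mathcal H^0(Z_0)=0$ means $Z_0=\emptyset$.

At an active boundary point, take a $C^1$ chart that flattens the boundary. It is $1$-elliptic near that point, and $U\cap\partial\Omega\subset\Psi_1^{-1}(\{0\})$. If $N(s)$ has rank $m$, the chart is $m$-elliptic. ∎

## 3. Nonexistence of integrable multipliers.

**a) Basic assumptions; multiplier systems.**

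**Assumptions 3.1. (Data of (P))**

*1) $\mathrm A=\{\varphi\leqslant0\}$ with a locally Lipschitz function $\varphi\colon\mathbb R^{nm}\to\mathbb R$.*

*2) $f$ is measurable in $s$, and $f(\cdot,0,0)\in L^1(\Omega)$. For every $R$ there is $L_R\in L^1(\Omega)$ such that $f(s,\cdot,\cdot)$ is Lipschitz with constant $L_R(s)$ on the ball of radius $R$.*

*3) For polyconvex data, 2) holds for $g$ as well.*

These assumptions are in force from now on. A *weak local minimizer* is a feasible $x^*$ that minimizes $F$ among the feasible functions in a $W^{1,\infty}$-neighbourhood. We write $L$ for a modulus $L_R$ valid on a neighbourhood of the closed range of $(x^*,u^*)$, and of $(x^*,T(u^*))$ in the polyconvex case. The generalized gradient $\partial f$ refers to $(\xi,v)$.

**Definition 3.2. (Multiplier system)** *A multiplier system for $x^*$ consists of a number $\lambda_0\geqslant0$, functions $(b,a)\in L^1(\Omega,\mathbb R^n\times\mathbb R^{nm})$, $0\leqslant\varrho\in L^1(\Omega)$, $N\in L^\infty(\Omega,\mathbb R^{nm})$, and a normal pair $(\mu^c,\sigma^c)$ with purely finitely additive $\mu^c$. With $y=\lambda_0a+\varrho N$, we require*

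$$(\mathcal T)\qquad\lambda_0+\int_\Omega\varrho\,ds+\mu^c(\Omega)=1\,;$$

$$(\mathcal E)\qquad(b,a)\in\partial f(s,x^*,u^*)\ \text{ a. e.};\qquad\varphi(u^*)=0\ \text{ and }\ N\in\partial\varphi(u^*)\ \text{ a. e. on }\{\varrho>0\}\,;$$

$$(\mathcal K)\qquad\int_\Omega\big(\lambda_0\,b\cdot z+y\cdot Jz\big)\,ds+\langle\sigma^c,Jz\rangle=0\qquad\forall\,z\in W_0^{1,\infty}(\Omega,\mathbb R^n).$$

*The system is integrable if $\mu^c=0$, and hence $\sigma^c=0$.*

**b) Two counterexamples.**

**Example 3.3. (Convex polynomial data)** Let $n=m=2$, $x_0=0$, $w(t)=1+|t|-2t^2$ and

$$\Omega=\{s\mid|s_2|<1,\ |s_1|<w(s_2)\},\qquad f=\tfrac12v_{12}^2+4\xi_1,$$

$$\mathrm A=\mathrm K=\{v\mid|v_{11}|\leqslant1,\ \ |v_{12}|,|v_{21}|,|v_{22}|\leqslant4\}.$$

Take $\mathrm P$ as the preimage under $T$ of a closed ball that contains $T(\mathrm K)$ in its interior, and take $g=f$. All assumptions of [Wagner 13], Theorem 4.3. and Proposition 4.4., are then satisfied.

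The function $x^*=(|s_1|-w(s_2),\,0)$ is feasible because $|w'|\leqslant3$. Since $w''=2\delta_0-4$, we have

$$\int_\Omega(-w'\,\partial_2z+4z)\,ds=2\int_{-1}^1z(s_1,0)\,ds_1\qquad\forall\,z\in W_0^{1,\infty}(\Omega,\mathbb R).\tag{3.1}$$

Let $x$ be feasible and $z=x_1-x_1^*$. The function $x_1(\cdot,0)$ is $1$-Lipschitz and vanishes at $\pm1$, so $z(\cdot,0)\geqslant0$. Hence $x^*$ is a global minimizer:

$$F(x)-F(x^*)=\tfrac12\int_\Omega(\partial_2z)^2\,ds+2\int_{-1}^1z(s_1,0)\,ds_1\geqslant0 .$$

Suppose that $\lambda_0\geqslant0$ and $y^{(1)},y^{(2)}\in L^1$ satisfy Wagner's conditions, with Lipschitz test functions. Only the bound on $v_{11}$ is active. The maximum condition, in its pointwise form (4.1) below, therefore gives

$$y^{(2)}=y^{(1)}_{21}=y^{(1)}_{22}=0,\qquad y^{(1)}_{12}=-\lambda_0w',\qquad s_1\,y^{(1)}_{11}\geqslant0 .$$

By (3.1), the canonical equation becomes

$$\int_\Omega y^{(1)}_{11}\,\partial_1z\,ds+2\lambda_0\int_{-1}^1z(s_1,0)\,ds_1=0 .$$

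Insert $z=\theta(s_1)(1-|s_2|/\eta)^+$ with $\theta\in C_c^\infty(-1,1)$ and let $\eta\to0$. This gives $\lambda_0=0$. Then $y^{(1)}_{11}$ is constant on almost every horizontal section of $\Omega$, and the sign condition forces it to vanish. Thus all multipliers are zero.⁴⁾

**Example 3.4. (A normal of rank $k$)** Let $N$ be any matrix of rank $k$ with $1\leqslant k<m$. Put $\varphi(v)=N\cdot v-1$ and $x_0=0$, and let $\Omega$ be arbitrary. Choose coordinates $s=(s',s'')\in\mathbb R^k\times\mathbb R^{m-k}$ with $0\in\Omega$ and $N=(N',0)$. Then $N'$ is injective, so there is $d\in\mathbb R^n$ with $N^{\mathrm T}d=e_1$.

Choose smooth functions $\theta_1(s')$, $\theta_2(s'')$ with small supports, such that

- $\partial_1\theta_1\leqslant1$, with equality on a ball $B'$ about $0$;
- $0\leqslant\theta_2\leqslant1$, with $\theta_2=1$ exactly at $s''=0$.

Then $x^*=\theta_1\theta_2\,d$ is smooth and feasible. Its active set is a compact subset of the $k$-plane $\{s''=0\}$.

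Let $\Gamma(s'')=c\,s''/|s''|^{m-k}$ be normalized by $\operatorname{div}\Gamma=\delta_0$. Fix $0\leqslant t\in C_c^\infty(B')$ with $t\not\equiv0$, and put

$$f=a(s)\cdot v,\qquad a(s)=-\big(N'\nabla t(s')\big)\otimes\big(0,\Gamma(s'')\big).$$

We have $a\in L^{m/(m-1)}$, and $a$ is bounded if $k=m-1$. For $z\in W_0^{1,\infty}(\Omega,\mathbb R^n)$,

$$\int_\Omega a\cdot Jz\,ds=\int N'\nabla t\cdot z(s',0)\,ds'=-\int t\,N'\cdot J_{s'}z(s',0)\,ds'.\tag{3.2}$$

For feasible $x$, the inequality $N'\cdot J_{s'}x\leqslant1$ passes, in the sense of distributions, from almost all slices to the slice $s''=0$. For $x^*$ it is an equality on $B'$. Hence (3.2) is nonnegative for $z=x-x^*$, and $x^*$ is a global minimizer.

In an integrable multiplier system we would have $\varrho=0$, since the active set is null. Then $\lambda_0=1$, and $(\mathcal K)$ contradicts (3.2) because $N'\nabla t\not\equiv0$. So no integrable system exists, although $\mathcal H^k(Z_k)<\infty$ and all other sets $Z_j$ are empty.

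---
⁴⁾ One gap in the proof in [Wagner 13] lies in Step 4.1. An element of $\mathrm C\cap\mathrm C_\eta$ is there represented by a single triple $(\tilde x,\tilde u,\tilde w)$ that satisfies the side conditions of both sets. The definitions provide only two possibly different triples.

## 4. Necessary optimality conditions and integrability of the multipliers.

**a) A special case in dimensions $n=m=2$.**

We begin with a case in which the hypotheses can be checked pointwise. It follows from Lemma 2.4. and Theorems 4.2. and 4.3.

**Theorem 4.1. (Pontryagin's principle for $n=m=2$)** *Let $n=m=2$, and let the data be polyconvex with $g(s,\cdot,\cdot)$ and $\psi$ of class $C^1$. Let $x^*\in C^1(\overline\Omega,\mathbb R^2)$ be a weak local minimizer with no active point on $\partial\Omega$. Assume that $\nabla\varphi(u^*(s))$ is nonzero at all active points and invertible at $\mathcal H^1$-almost all of them. Then there are $\lambda_0\geqslant0$, $y^{(1)}\in L^1(\Omega,\mathbb R^4)$ and $y^{(2)}\in L^1(\Omega)$, not all zero, such that*

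$$\lambda_0\big(g(s,x^*,v,\omega)-g(s,x^*,u^*,\det u^*)\big)-\big(y^{(1)}+y^{(2)}\operatorname{cof}u^*\big)\cdot(v-u^*)+y^{(2)}(\omega-\det u^*)\geqslant0\tag{4.1}$$

*for almost all $s$ and all $(v,\omega)\in\mathrm Q$, and*

$$\int_\Omega\big(\lambda_0\nabla_\xi g(s,x^*,u^*,\det u^*)\cdot z+y^{(1)}\cdot Jz\big)\,ds=0\qquad\forall\,z\in W_0^{1,\infty}(\Omega,\mathbb R^2).\tag{4.2}$$

**b) The theorems for general dimensions.**

Our main theorem needs no convexity, differentiability or growth assumptions beyond Assumptions 3.1.

**Theorem 4.2. (Existence and integrability of the multipliers)** *Let $x^*$ be a weak local minimizer of* (P).

*1) There exists a multiplier system for $x^*$.*

*Every multiplier system has the following properties.*

*2) For every compact set $Z\subset\overline\Omega\setminus\Sigma$, we have $\mu^c(Z)=0$. If $L\in L^{q_0}(\Omega)$ for some $q_0>1$, then $\varrho$ and $y$ belong to $L^q(Z)$ for some $q>1$, which may depend on $Z$.*

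*3) If $\Sigma$ is removable, then the system is integrable.*

*4) If $\Sigma$ is removable and every component of $\Omega\setminus\Sigma$ meets $\{\varphi(u^*)<0\}$ in a set of positive measure, then $\lambda_0>0$.*

**Theorem 4.3. (Pointwise maximum conditions)** *Consider any multiplier system for $x^*$.*

*1) If $\varphi$ and all functions $f(s,\xi,\cdot)$ are rank-one convex, then for almost all $s$,*

$$\lambda_0\big(f(s,x^*,v)-f(s,x^*,u^*)\big)-y\cdot(v-u^*)\geqslant0\qquad\forall\,v\in\mathrm A\ \text{ with }\operatorname{rank}(v-u^*(s))\leqslant1 .$$

*2) For polyconvex data, put $y^{(1)}=y$. There are measurable functions $y^{(r)}$, $2\leqslant r\leqslant n\wedge m$, with $|y^{(r)}|\leqslant C(L+\varrho)$, such that for almost all $s$ and all $V=(v,\omega_2,\dots,\omega_{n\wedge m})\in\mathrm Q$,*

$$(\mathcal{MP})\qquad\begin{aligned}&\lambda_0\big(g(s,x^*,V)-g(s,x^*,T(u^*))\big)-y^{(1)}\cdot(v-u^*)\\&\quad+\sum_{r=2}^{n\wedge m}y^{(r)}\cdot\big(\omega_r-T_r(u^*)-DT_r(u^*)(v-u^*)\big)\geqslant0 .\end{aligned}$$

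*If the system is integrable, then $\lambda_0,y^{(1)},\dots,y^{(n\wedge m)}$ do not all vanish.*

**Corollary 4.4. (Multipliers in the spaces $L^{p/(p-r)}$)** *Let the assumptions of* [Wagner 13], *Theorem 4.3., hold with $\operatorname{int}(\mathrm K\cap\mathrm P)\neq\emptyset$, and choose $\varphi$ as in Section 2.a). If $\Sigma=\emptyset$, then the conditions of that theorem hold with nontrivial multipliers $\lambda_0$, $y^{(r)}\in L^{p/(p-r)}$ for all sufficiently large $p$.*

The next two criteria for the regular case do not involve $\Sigma$. The second adapts the calmness argument of [Clarke 90], Section 6.4.

**Proposition 4.5. (Further criteria for $\lambda_0>0$)**

*1) Let $x_0$ be affine with gradient $v_0$. If $N\cdot(v-v_0)>0$ whenever $\varphi(v)=0$ and $N\in\partial\varphi(v)$, then every multiplier system has $\lambda_0>0$.*

*2) For almost every $t\in\mathbb R$, each global minimizer of the problem with $\varphi-t$ in place of $\varphi$ admits a multiplier system with $\lambda_0>0$.*

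**c) One-sided test functions.**

To exclude concentration on a small set $E$, we need a Lipschitz variation that points strictly into A on $E$ and hardly points outward elsewhere. We obtain it by duality from the following estimate.⁵⁾

In this subsection, D is a nonempty compact convex set of $(n,k)$-matrices of rank $k$. We fix $\kappa>0$ so small that the closed $\kappa$-neighbourhood $\mathrm D_\kappa$ has the same property. Let $\mathbb T=\mathbb R^k/\mathbb Z^k$.

**Lemma 4.6. (Estimate on small sets)** *There are $\alpha\in(0,1)$ and $C_1>0$, depending only on* D, *with the following property. Let $\ell$, $S$, $\Theta$ be integrable on $\mathbb T$, with $\ell\geqslant0$, $\int\ell=1$, $S\in\ell\,\mathrm D$ a. e. and $\operatorname{div}\Theta=0$. Then for every measurable $E\subset\mathbb T$,*

$$\int_E\ell\leqslant5|E|^\alpha+C_1\|S-\Theta\|_{L^1}.\tag{4.3}$$

**Proof.** Put

$$M=\max_{N\in\mathrm D_\kappa}|N|,\qquad c=\min_{N\in\mathrm D_\kappa,\ |e|=1}|Ne|>0,\qquad\epsilon=\frac{c^2}{4kM^2},\qquad r=|S-\Theta| .$$

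Extend $\ell,S,\Theta,r$ to times $t>0$ by the heat equation, keeping the notation. Then $\ell>0$, $S\in\ell\,\mathrm D$, $|S-\Theta|\leqslant r$ and $\operatorname{div}\Theta=0$.

On the open set $\{r<\kappa\ell\}$, the quotient $\theta=\Theta/\ell$ lies in $\mathrm D_\kappa$. There, the identity $\theta\nabla\ell=-\ell\operatorname{div}\theta$ gives

$$|\nabla\ell|\leqslant\frac{\sqrt k}{c}\,\ell\,|\nabla\theta| .\tag{4.4}$$

For $\Lambda>0$, let $G(\ell)=\ell\,\big(\ell/(\ell+\Lambda)\big)^\epsilon$. With $\vartheta=\Lambda/(\ell+\Lambda)\in(0,1)$, differentiation yields

$$\ell G'-G=\epsilon\vartheta G,\qquad\ell^2G''=\epsilon(1+\epsilon)\vartheta^2G\leqslant2\epsilon G .$$

Define $H=G(\ell)(2M^2-|\theta|^2)$. Since $(\partial_t-\Delta)\theta=2\ell^{-1}\sum_j\partial_j\ell\,\partial_j\theta$, we find on $\{r<\kappa\ell\}$, using (4.4),

$$\begin{aligned}(\partial_t-\Delta)H&=2G|\nabla\theta|^2-G''\,(2M^2-|\theta|^2)\,|\nabla\ell|^2+4\Big(G'-\frac G\ell\Big)\sum_j\partial_j\ell\ \theta\cdot\partial_j\theta\\&\geqslant G\,|\nabla\theta|^2\Big(2-\frac{4\epsilon kM^2}{c^2}-\frac{4\epsilon\sqrt k\,M}{c}\Big)\geqslant0 .\end{aligned}$$

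The function $H_0=2M^2(\ell-2r/\kappa)$ solves the heat equation. Set

$$\Phi=\min(H,H_0)\ \text{ on }\{r<\kappa\ell\},\qquad\Phi=H_0\ \text{ on }\{r>\kappa\ell/2\}.$$

The two definitions agree on the overlap, where $H_0<0<H$. Locally, $\Phi$ is a minimum of smooth supersolutions, and therefore a distributional supersolution. Thus $t\mapsto\int_{\mathbb T}\Phi$ is nondecreasing. Since $G(\ell)\leqslant\ell$, we have everywhere

$$M^2G(\ell)-4M^2r/\kappa\leqslant\Phi\leqslant2M^2G(\ell).$$

As $t\to\infty$, $\ell$ tends uniformly to $1$, while $\int r$ is constant. Comparing with $t\to0$ and using Fatou's lemma, we obtain for the initial functions

$$\int G(\ell)\leqslant2\Lambda^{-\epsilon}+\frac4\kappa\,\|r\|_{L^1}.$$

Because $G(\ell)\geqslant\ell/2$ for $\ell\geqslant\Lambda$, it follows that

$$\int_E\ell\leqslant\Lambda|E|+4\Lambda^{-\epsilon}+\frac8\kappa\,\|r\|_{L^1}.$$

For $|E|>0$, the choice $\Lambda=|E|^{-1/(1+\epsilon)}$ proves (4.3) with $\alpha=\epsilon/(1+\epsilon)$. ∎

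Let $\mathrm W=(-\frac12,\frac12)^k$ and $\mathrm W^+=\mathrm W\cap\{\zeta_1>0\}$.

**Lemma 4.7. (One-sided test functions)** *There are $\beta\in(0,1)$ and $C>0$, depending only on* D, *with the following property. For every measurable $E\subset\mathrm W$ there is a Lipschitz function $z\colon\mathrm W\to\mathbb R^n$ such that, with $\eta=C|E|^\beta$,*

$$\|Jz\|_{L^\infty}\leqslant C,\qquad\|z\|_{L^\infty}+\|Jz\|_{L^1}\leqslant\eta,\qquad N\cdot Jz\geqslant\mathbb 1_E-\eta\ \text{ a. e.}\ \ \forall\,N\in\mathrm D.\tag{4.5}$$

*The same holds on $\mathrm W^+$, with the additional property $z=0$ on $\{\zeta_1=0\}$.*

**Proof.** We may assume $|E|>0$ and identify W with $\mathbb T$. Let $\alpha$, $C_1$ be the constants of Lemma 4.6. for the set $\mathrm D_\kappa$.

Let $\mathcal D\subset L^1(\mathbb T,\mathbb R^{nk})$ be the closed subspace of divergence-free fields. Let $\mathcal Z$ be the closed ball of radius $C_1$ in its annihilator $\mathcal D^\perp\subset L^\infty$. This ball is weak* compact, and the Hahn-Banach theorem gives

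$$\max_{w\in\mathcal Z}\int S\cdot w=C_1\operatorname{dist}_{L^1}(S,\mathcal D).$$

By Fourier expansion, every $w\in\mathcal D^\perp$ equals $Jz$ for a periodic Lipschitz function $z$ with mean zero.

Let $\mathcal Y$ be the convex set of integrable pairs $(\ell,S)$ with $\ell\geqslant0$, $\int\ell=1$ and $S\in\ell\,\mathrm D_\kappa$. Lemma 4.6. says that

$$\inf_{(\ell,S)\in\mathcal Y}\ \max_{w\in\mathcal Z}\ \int\Big(S\cdot w-\ell\,\big(\mathbb 1_E-5|E|^\alpha\big)\Big)\geqslant0 .$$

The integral is affine and continuous in each of its two arguments, and $\mathcal Z$ is compact and convex. By the minimax theorem [Sion 58], a single $w=Jz\in\mathcal Z$ makes it nonnegative on all of $\mathcal Y$. Inserting $\ell=\mathbb 1_{E'}/|E'|$ and $S=\ell N$ for arbitrary sets $E'$, we get

$$N\cdot Jz\geqslant\mathbb 1_E-5|E|^\alpha\quad\text{a. e.}\qquad\forall\,N\in\mathrm D_\kappa .$$

For fixed $N_0\in\mathrm D$, this implies $\kappa|Jz|\leqslant N_0\cdot Jz+5|E|^\alpha$. Since $Jz$ has mean zero, $\|Jz\|_{L^1}\leqslant5|E|^\alpha/\kappa$. Morrey's inequality then gives

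$$\|z\|_{L^\infty}\leqslant C\|Jz\|_{L^{k+1}}\leqslant C|E|^{\alpha/(k+1)} .$$

This proves (4.5) with $\beta=\alpha/(k+1)$.

For $\mathrm W^+$, note that the compact convex set $\mathrm De_1$ does not contain $0$. Hence there is $d\in\mathbb R^n$ with $d\cdot Ne_1\geqslant1$ on D. Replace $z$ by

$$\tilde z=\min(\zeta_1/\eta,1)\,(z+C'\eta\,d).$$

For $\zeta_1>\eta$, the gradient is unchanged. In the strip $0<\zeta_1<\eta$, we have

$$J\tilde z=(\zeta_1/\eta)\,Jz+(z/\eta+C'd)\otimes e_1 .$$

This is bounded, and $N\cdot J\tilde z\geqslant1$ there if $C'$ is large, depending only on D. The strip has measure at most $\eta$, so (4.5) holds for $\tilde z$ with a larger $C$. ∎

---
⁵⁾ The function $\Phi$ in its proof is a Bellman function in the manner of Burkholder, and (4.4) plays the role of the improved Kato inequality of Stein and Weiss. In the plane, maps that expand a given small set were used to derive equilibrium equations in [Fischer/Kneuss 19], building on a covering theorem of Alberti, Csörnyei and Preiss.

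**d) Proofs of the theorems.**

**Proof of Theorem 4.2. • Sketch of the proof.** Steps 1 and 2 construct the multipliers. In Step 3, the functions from Lemma 4.7. are inserted into the canonical equation. Step 4 derives Parts 2) and 3), and Step 5 proves Part 4) by unique continuation.

• **Step 1.** *Separation.* Assume first that all sets $\Omega_\delta$ have positive measure. For bounded measurable arguments, define the sublinear functionals

$$P_0(\omega)=\int_\Omega f^\circ(s,x^*,u^*;\omega(s))\,ds,\qquad P_1(w,r)=\lim_{\delta\downarrow0}\ \operatorname*{ess\,sup}_{s\in\Omega_\delta}\big(h_\delta(s,w(s))+r(s)\big).$$

Let $z\in W_0^{1,\infty}$ satisfy $P_1(Jz,0)<0$. Then $h_\delta(\cdot,Jz)<0$ a. e. on some $\Omega_\delta$. For small $t>0$, the mean value theorem gives

$$\varphi(u^*+tJz)\leqslant t\,h_\delta(\cdot,Jz)\ \text{ on }\Omega_\delta,\qquad\varphi(u^*+tJz)\leqslant-\delta+Ct\ \text{ on }\Omega\setminus\Omega_\delta .\tag{4.6}$$

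Hence $x^*+tz$ is feasible, and Fatou's lemma yields $P_0(z,Jz)\geqslant0$.

The open convex set of all $(t_0,t_1)$ with $t_0>P_0(z,Jz)$ and $t_1>P_1(Jz,0)$ for some $z$ therefore misses the origin. Separation gives $\lambda_0,\lambda_1\geqslant0$ with $\lambda_0+\lambda_1=1$ and

$$\lambda_0P_0(z,Jz)+\lambda_1P_1(Jz,0)\geqslant0\qquad\forall\,z\in W_0^{1,\infty}(\Omega,\mathbb R^n).\tag{4.7}$$

If some $\Omega_\delta$ is a null set, all small variations are feasible. In that case we take $\lambda_0=1$ and omit the term with $P_1$.

By the Hahn-Banach theorem, there is a linear functional of $(\omega,w,r)$ that is dominated by $\lambda_0P_0(\omega)+\lambda_1P_1(w,r)$ and vanishes on all triples $((z,Jz),Jz,0)$.

Its first component is bounded by $\lambda_0\int L|\omega|$, so it has a density $\lambda_0(b,a)$. Testing with constant vectors on measurable sets shows that $(b,a)\in\partial f(s,x^*,u^*)$ a. e. If $\lambda_0=0$, we take any measurable selection for $(b,a)$.

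The other two components satisfy $\langle\sigma,w\rangle+\langle\mu,r\rangle\leqslant\lambda_1P_1(w,r)$. With $w=0$, this gives $\mu\geqslant0$, $\mu(\Omega)=\lambda_1$ and $\mu(\Omega\setminus\Omega_\delta)=0$. With $r=-h_\delta(\cdot,w)$, it gives the inequality in (2.2). Thus $(\mu,\sigma)$ is a normal pair, and

$$\lambda_0\int_\Omega(b\cdot z+a\cdot Jz)\,ds+\langle\sigma,Jz\rangle=0\qquad\forall\,z\in W_0^{1,\infty}(\Omega,\mathbb R^n).\tag{4.8}$$

• **Step 2.** *Decomposition.* Write $\mu=\varrho\,ds+\mu^c$, where $\mu^c$ is carried by decreasing sets $E_j$ with $|E_j|\to0$. For $w$ vanishing on some $E_j$, we have $|\langle\sigma,w\rangle|\leqslant C\int\varrho|w|$. Hence there is $N\in L^\infty$ such that $\sigma=\varrho N\,ds$ on every set $\Omega\setminus E_j$.

By (2.2), almost every point of $\{\varrho>0\}$ is active and satisfies $N\cdot w\leqslant h_\delta(s,w)$ for all rational $w$ and $\delta$. As $\delta\downarrow0$, upper semicontinuity gives $N\in\partial\varphi(u^*)$.

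The remainder $\sigma^c=\sigma-\varrho N\,ds$ satisfies

$$\langle\sigma^c,w\rangle=\langle\sigma^c,\mathbb 1_{E_j}w\rangle\leqslant\langle\mu^c,h_\delta(\cdot,w)\rangle+C\|w\|_{L^\infty}\int_{E_j}\varrho\,ds .$$

Letting $j\to\infty$, we see that $(\mu^c,\sigma^c)$ is a normal pair. This proves Part 1).

From now on, consider an arbitrary multiplier system. Then $\mu=\varrho\,ds+\mu^c$ and $\sigma=\varrho N\,ds+\sigma^c$ form a normal pair with $\mu(\Omega)\leqslant1$, and (4.8) holds.

• **Step 3.** *An estimate in elliptic charts.* Let $(U,\Psi)$ be $k$-elliptic, and let $U'$ be relatively open with compact closure in $U$. We claim that

$$\mu\big(U'\cap(\Psi^k)^{-1}(E)\big)\leqslant\gamma(|E|)\qquad\text{for all measurable }E\subset\mathbb R^k,\tag{4.9}$$

where $\gamma$ is nondecreasing and $\gamma(t)\to0$ as $t\to0$. If $L\in L^{q_0}$ with $1<q_0<\infty$, we may take $\gamma(t)=Ct^{\beta'}$ with some $\beta'\in(0,1)$.

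If $\mathrm D=\emptyset$, then $\mu(U)=0$. Otherwise, after a dilation of $\Psi$, we may assume $\Psi^k(U)\subset\mathrm W$. Let $z$ be given by Lemma 4.7. for $E\cap\mathrm W$. If $U$ meets $\partial\Omega$, use the version for $E\cap\mathrm W^+$. Choose a Lipschitz function $0\leqslant\chi\leqslant1$ with compact support in $U$ and $\chi=1$ on $U'$. Then

$$\hat z=\chi\cdot(z\circ\Psi^k)\in W_0^{1,\infty}(\Omega,\mathbb R^n).$$

Since $\Psi$ is bi-Lipschitz, preimages of null sets under $\Psi^k$ are null. The chain rule therefore holds a. e. By change of variables and Fubini's theorem,

$$\|J\hat z\|_{L^\infty}\leqslant C,\qquad\|\hat z\|_{L^\infty}+\|J\hat z\|_{L^1}\leqslant C\eta .$$

Let $E^*$ be the set in (4.9). For almost all $s\in U\cap\Omega_\delta$ and all $N'\in\mathcal N_\delta(s)$, conditions (2.3) and (4.5) give

$$N'\cdot J\hat z=\chi\,\big(N'(J\Psi^k)^{\mathrm T}\big)\cdot(Jz\circ\Psi^k)+(z\circ\Psi^k)\cdot N'\nabla\chi\geqslant\mathbb 1_{E^*}-C\eta .$$

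Outside $U$ we have $J\hat z=0$ a. e. Thus $h_\delta(\cdot,-J\hat z)\leqslant C\eta-\mathbb 1_{E^*}$ on $\Omega_\delta$. From (2.2) and (4.8),

$$\mu(E^*)\leqslant C\eta+\langle\sigma,J\hat z\rangle\leqslant C\eta+\int_\Omega L\,\big(|\hat z|+|J\hat z|\big)\,ds .$$

For every $\Lambda>0$, the last integral is at most $C\Lambda\eta+C\int_{\{L>\Lambda\}}L$. If $L\in L^{q_0}$, it is at most $C\eta^{1-1/q_0}$ by Hölder's inequality. This proves the claim.

• **Step 4.** *Proof of Parts 2) and 3).* Let $k=m$. For measurable $E^*\subset U'$, estimate (4.9) with $E=\Psi(E^*)$ gives $\mu(E^*)\leqslant\gamma(C|E^*|)$. Taking $E^*=E_j\cap U'$, we find $\mu^c(U')=0$.

If $L\in L^{q_0}$, take $E^*=\{\varrho>t\}\cap U'$. Then $t|E^*|\leqslant C|E^*|^{\beta'}$, so $\varrho\in L^q(U')$ for $q<1/(1-\beta')$. We also have $|y|\leqslant L+C\varrho$. Finitely many sets $U'$ cover $Z$, and Part 2) follows.

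Now let $\Sigma$ be removable. The restriction of $\mu$ to $C(\overline\Omega)$ is a Radon measure $\bar\mu$ on $\overline\Omega$, and $\bar\mu(O)\leqslant\mu(O)$ for relatively open sets $O$. A null set $E\subset\mathbb R^k$ lies in open sets of arbitrarily small measure. Hence (4.9) shows that $U'\cap(\Psi^k)^{-1}(E)$ is $\bar\mu$-null. By countable additivity, $\bar\mu(\Sigma)=0$.

Since $\Sigma$ is compact, for each $t>0$ there is a continuous $\chi\geqslant0$ with $\langle\mu,\chi\rangle<t$ and $\chi=1$ on a relatively open set $O\supset\Sigma$. By Part 2),

$$\mu^c(\Omega)\leqslant\mu(O)+\mu^c(\overline\Omega\setminus O)<t .$$

This proves Part 3).

• **Step 5.** *Proof of Part 4).* Suppose that $\lambda_0=0$. By Part 3), $\int\varrho\,ds=1$.

Let $\Omega'$ be a component of $\Omega\setminus\Sigma$, and let $(U,\Psi)$ be an $m$-elliptic chart with $U\subset\Omega'$. The set $\Psi(U)$ is open by invariance of domain. Let $\pi$ be the image of $\varrho\,ds$ on $U$ under $\Psi$. We claim that, whenever $\overline B_{3R}\subset\Psi(U)$, the concentric balls satisfy

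$$\pi(E)\leqslant C\big(|E|/R^m\big)^\beta\,\pi(B_{2R})\quad\text{for measurable }E\subset B_R,\tag{4.10}$$

$$\pi(B_{2R})\leqslant C\,\pi(B_R).\tag{4.11}$$

If $\mathrm D=\emptyset$, then $\pi=0$. Otherwise, the field $\tilde N=(NJ\Psi^{\mathrm T})\circ\Psi^{-1}$ lies in D $\pi$-a. e. By $(\mathcal K)$, we have $\int\tilde N\cdot Jz\,d\pi=0$ for all Lipschitz $z$ with compact support in $\Psi(U)$. These properties are invariant under translation and dilation, so we may take $R=1$ and the centre $0$.

For (4.10), rescale the function from Lemma 4.7. to the cube $(-2,2)^m$ and multiply it by a cut-off between $B_1$ and $B_2$. The computation of Step 3 then applies, with all error terms supported in $B_2$.

For (4.11), observe that $0\notin\mathrm De$ for every unit vector $e$. Separation and a partition of unity give a smooth map $d\colon S^{m-1}\to\mathbb R^n$ with $d(e)\cdot N'e\geqslant1$ for all $N'\in\mathrm D$. For a large integer $j$, put

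$$z(\zeta)=\phi(|\zeta|)\,d(\zeta/|\zeta|),\qquad\phi(r)=2^jr\ \text{ for }r\leqslant1,\qquad\phi(r)=\big((3-r)^+\big)^j\ \text{ for }r\geqslant1 .$$

For $1<r=|\zeta|<3$ and $j\geqslant2C+1$, we have

$$\tilde N\cdot Jz\leqslant\phi'(r)+C\phi(r)/r\leqslant(2C-j)(3-r)^{j-1}\leqslant-(3-r)^{j-1}.$$

On $B_1$, the gradient $Jz$ is bounded. Hence $\pi(B_2\setminus B_1)\leqslant C\pi(B_1)$, which is (4.11).

By hypothesis, $\varrho$ vanishes on a subset of $\Omega'$ of positive measure. Choose a chart that meets this subset in positive measure, and centre the balls at a density point of its image. Then (4.10) and (4.11) give $\pi(B_R)\leqslant o(1)\,\pi(B_R)$ as $R\to0$. So $\pi(B_R)=0$ for small $R$.

The open set $O\subset\Omega'$ of points near which $\varrho=0$ a. e. is therefore nonempty. It is also closed in $\Omega'$. Indeed, let $s\in\overline O\cap\Omega'$, and take a chart with $B_{5R}(\Psi(s))\subset\Psi(U)$. Choose $\zeta\in\Psi(O\cap U)$ with $|\zeta-\Psi(s)|<R$. Small balls about $\zeta$ are $\pi$-null, and iteration of (4.11) gives $\pi(B_R(\zeta))=0$. Thus $s\in O$.

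Consequently, $\varrho=0$ a. e. on every component of $\Omega\setminus\Sigma$. Since $\bar\mu(\Sigma)=0$, this contradicts $\int\varrho\,ds=1$. ∎

**Proof of Theorem 4.3.** 1) Let $w$ have rank at most one. The inequality $\varphi(v+w)\geqslant\varphi(v)+N\cdot w$ holds for $N=\nabla\varphi(v)$ at points of differentiability. By limits and convex combinations, it holds for all $v$ and all $N\in\partial\varphi(v)$. The same argument gives $f(s,x^*,u^*+w)\geqslant f(s,x^*,u^*)+a\cdot w$. If $u^*+w\in\mathrm A$, then $(\mathcal E)$ implies $\varrho N\cdot w\leqslant0$, and the assertion follows.

2) By the chain rule and Filippov's measurable selection theorem, there are measurable $Y^g$ and $Y^\psi$ with

$$(b,Y^g)\in\partial g(s,x^*,T(u^*)),\qquad Y^\psi\in\partial\psi(T(u^*)),$$

such that $a=DT(u^*)^{\mathrm T}Y^g$ and $\varrho N=\varrho\,DT(u^*)^{\mathrm T}Y^\psi$. As in 1), $Y^g$ is a subgradient of the convex function $g(s,x^*,\cdot)$. Hence $Y=\lambda_0Y^g+\varrho Y^\psi$ satisfies $|Y|\leqslant C(L+\varrho)$ and

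$$\lambda_0\big(g(s,x^*,V)-g(s,x^*,T(u^*))\big)-Y\cdot(V-T(u^*))\geqslant0\qquad\forall\,V\in\mathrm Q.\tag{4.12}$$

Split $Y=(Y_1,\dots,Y_{n\wedge m})$ by the order of the minors, and put $y^{(r)}=-Y_r$ for $r\geqslant2$. The relation $y=DT(u^*)^{\mathrm T}Y$ reads

$$Y_1=y^{(1)}+\sum_{r\geqslant2}DT_r(u^*)^{\mathrm T}y^{(r)} .$$

This turns (4.12) into $(\mathcal{MP})$.

If the system is integrable and $\lambda_0=0$, then $\varrho>0$ on a set of positive measure. There $\psi(T(u^*))=0>\inf\psi$, so $Y^\psi\neq0$. Hence $Y\neq0$, and the $y^{(r)}$ do not all vanish. ∎

**Proof of Corollary 4.4.** The growth conditions of [Wagner 13] imply Assumptions 3.1. with $L\in L^{q_0}$ for some $q_0>1$. Apply Theorem 4.2., 2) with $Z=\overline\Omega$, and then Theorem 4.3., 2). We obtain nontrivial multipliers in some $L^q(\Omega)$ with $q>1$.

Since A is compact, the feasible set does not depend on $p$. For large $p$, we have $p/(p-r)\leqslant q$ for all $r\leqslant n\wedge m$. Integration of $(\mathcal{MP})$ gives the integrated maximum condition, and $(\mathcal K)$ extends to $W_0^{1,p}$ by density. ∎

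**Proof of Proposition 4.5.** 1) By compactness and upper semicontinuity, there are $c,\delta>0$ with $h_\delta(s,v_0-u^*(s))\leqslant-c$ a. e. on $\Omega_\delta$. If $\lambda_0=0$, then (4.8) with $z=x_0-x^*$ gives $0\leqslant-c\,\mu(\Omega)=-c$, which is impossible.

2) The optimal value is a nonincreasing function of $t$. It is therefore differentiable at almost every point of the interval where it is finite. Fix such a $t$ and rename $\varphi-t$ as $\varphi$. For a global minimizer $x^*$ and all $x\in x_0+W_0^{1,\infty}$ near $x^*$,

$$F(x)+C\,\big(\operatorname{ess\,sup}\varphi(Jx)\big)^+\geqslant F(x^*).$$

We may assume that no $\Omega_\delta$ is null. The estimates (4.6) hold for arbitrary $z$, and they give

$$\max\big(P_0(z,Jz),\ P_0(z,Jz)+CP_1(Jz,0)\big)\geqslant0 .$$

Separating these two functionals as in Step 1, we obtain (4.7) with $\lambda_0\geqslant1/(1+C)$. The rest of Steps 1 and 2 is unchanged. ∎

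**e) Remarks.**

**Remark 4.8. (Sharpness of the rank condition)** Let $\partial\Omega$ be $C^1$ and $\varphi(v)=N\cdot v-1$ with $N\neq0$. If $\operatorname{rank}N=m$, the charts from Lemma 2.4. show that $\Sigma=\emptyset$ for every Lipschitz $x^*$. Combined with Example 3.4., this gives an equivalence: integrable multiplier systems exist for all integrands and all minimizers if and only if $\operatorname{rank}N=m$.

**Remark 4.9. (Limits of the results)** For an individual minimizer, removability of $\Sigma$ is only a sufficient condition. The exponent $q$ depends on the charts, so Corollary 4.4. is not claimed for every $p>m$. If $0\in\partial\varphi(u^*)$ on an active set of positive measure, there is a multiplier system with $\lambda_0=0$ and $y=0$. Thus the results give no information about equality restrictions such as $\det Jx=1$.

## 5. Application to image registration with a volumetric restriction.

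**a) The problem.**

Let $n=m=3$. We consider the polyconvex integrand of [Wagner 13], Section 5,

$$f(s,\xi,v)=\big(I_1(\xi)\det v-I_0(s)\big)^2+c_1|v-E_3|^2+c_2|\operatorname{cof}v-E_3|^2+c_3(\det v-1)^2 .$$

Here $I_0\in L^\infty(\Omega)$ and $I_1\in C^1(\mathbb R^3)$ are the images, $E_3$ is the unit matrix and $c_1,c_2,c_3>0$. The restrictions are described by

$$\varphi(v)=\max\big(\max_{i,j}|v_{ij}|-c_4,\ \varepsilon-\det v\big),\qquad0<\varepsilon<1<c_4 .$$

We prescribe the boundary values $x_0(s)=s$. The zero boundary values used in that paper would force $\int\det Jx\,ds=0$ and leave no feasible function.

A Lipschitz map with identity boundary values and $\det Jx\geqslant\varepsilon$ is a homeomorphism of $\overline\Omega$. Its inverse is a Sobolev function with gradient $(Jx)^{-1}\circ x^{-1}$, see [Ball 81], Theorem 2. Hence every feasible $x$ is bi-Lipschitz.

**b) The optimality conditions.**

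For a weak local minimizer $x^*$, let $\Gamma$ be the closed set of points of $\overline\Omega$ in every neighbourhood of which $\operatorname{ess\,sup}\max_{i,j}|u^*_{ij}|=c_4$. The next result needs no regularity of $x^*$ beyond the Lipschitz property, and none of the set where $\det u^*=\varepsilon$.⁶⁾

**Proposition 5.1. (Existence of a pressure)**

*1) We have $\Sigma\subset\Gamma$. Thus $\mu^c$ vanishes on all compact subsets of $\overline\Omega\setminus\Gamma$.*

*2) If $\Gamma=\emptyset$, there is a function $\varrho\geqslant0$, belonging to $L^q(\Omega)$ for all $q<\infty$, such that $\varrho\,(\det u^*-\varepsilon)=0$ a. e. and*

$$\int_\Omega\Big(\nabla_\xi f(s,x^*,u^*)\cdot z+\big(\nabla_vf(s,x^*,u^*)-\varrho\operatorname{cof}u^*\big)\cdot Jz\Big)\,ds=0\qquad\forall\,z\in W_0^{1,\infty}(\Omega,\mathbb R^3).\tag{5.1}$$

*Moreover, $(\mathcal{MP})$ holds with $\lambda_0=1$ and $y^{(1)},y^{(2)},y^{(3)}\in L^q$ for all $q<\infty$.*

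**Proof.** 1) Near a point outside $\Gamma$, and for small $\delta$, almost every $s\in\Omega_\delta$ satisfies

$$\varepsilon\leqslant\det u^*(s)<\varepsilon+\delta,\qquad\mathcal N_\delta(s)=\{-\operatorname{cof}v\mid|v-u^*(s)|\leqslant\delta\}.$$

Take the chart $\Psi=\Xi\circ x^*$. At an interior point, $\Xi$ is the identity. At a boundary point, $\Omega$ is locally given by $\xi_1>\gamma_0(\xi_2,\xi_3)$ in rotated coordinates, with $\gamma_0$ Lipschitz. There we put $\Xi(\xi)=(\xi_1-\gamma_0(\xi_2,\xi_3),\xi_2,\xi_3)$.

Since $\operatorname{cof}u^*\,(u^*)^{\mathrm T}=\det u^*\,E_3$, we obtain

$$NJ\Psi^{\mathrm T}=-\varepsilon\,J\Xi(x^*)^{\mathrm T}+O(\delta)\qquad\forall\,N\in\mathcal N_\delta(s).$$

Up to the fixed rotation, $J\Xi$ ranges over a compact convex set of triangular matrices with unit diagonal. So the chart is $3$-elliptic for small $\delta$.

2) Now $\Sigma=\emptyset$. Since $\int_\Omega\det u^*\,ds=|\Omega|>\varepsilon|\Omega|$, the inactive set has positive measure. Theorem 4.2. gives an integrable system with $\lambda_0>0$. Division by $\lambda_0$ yields (5.1) with $\varrho\in L^1$, and the complementarity condition.

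Insert $z=X\circ x^*$ with $X\in C_c^\infty(\Omega,\mathbb R^3)$, and put $\tilde\varrho=\varrho\circ(x^*)^{-1}$. The derivatives of $f$ are bounded along $x^*$. A change of variables and Poincaré's inequality therefore give

$$\Big|\int_\Omega\tilde\varrho\,\operatorname{div}X\,d\xi\Big|\leqslant C\|JX\|_{L^1}.$$

By Bogovskiĭ's theorem ([Galdi 11], Theorem III.3.1), every $\theta\in C_c^\infty(\Omega)$ with mean zero equals $\operatorname{div}X$ for such a field, with $\|JX\|_{L^{q'}}\leqslant C_q\|\theta\|_{L^{q'}}$ for $1<q'<\infty$. By duality, $\tilde\varrho$ and $\varrho$ belong to every $L^q$ with $q<\infty$. The last assertion follows from Theorem 4.3., 2). ∎

---
⁶⁾ For the existence of a pressure under additional smoothness assumptions on the minimizer, compare [Ghoussoub et al. 20], Proposition 2.9.
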